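# On the Turing Completeness of a Single Convolutional Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural GPU repeatedly applies a gated convolution to the cells that hold its input. Pérez, Marinković and Barceló (2019) proved it Turing complete by storing a whole recurrent network in the channels of every cell, and asked whether the gates are essential. We show that neither the gates nor the channels are needed. For every recursively enumerable set of binary strings there is one rational filter whose iteration $x\mapsto\sigma(k*x+b)$, on the $n$ numbers that encode the input, accepts exactly the right strings for all sufficiently large $n$. If the gates are kept, one number per cell recognizes every recursively enumerable language, over every alphabet and with no exceptions. Both simulations run in linear time, and neither adds a cell or a marker to the input.

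## 1 Introduction

An architecture meant to learn algorithms must be able to express them. A proof that it can do so is most informative when it also identifies the components responsible.

Pérez et al. (2019) studied this question for the Transformer and for the Neural GPU of Kaiser & Sutskever (2016). With rational activations of arbitrary precision, they showed that a Neural GPU needs no cells beyond those holding its input. To simulate a recurrent neural network (RNN) of dimension $d$, they give each cell $3d+3$ channels and schedule the updates with the gates. Every cell is therefore a complete computer. They left open whether completeness survives without the gates.

We reduce the cell to a single number, and prove two results.

- With gates, Neural GPUs of width one and with one channel are Turing complete (Theorem 3.1).
- Without gates, such a network is one convolutional filter followed by a saturating activation. It still recognizes every recursively enumerable binary language, up to finitely many strings (Theorem 4.1).

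The second result is our main contribution. Its difficulty is that every number in the network is occupied by an input symbol, and all numbers obey the same rule. That rule must carry arbitrary data without loss, build a computer on top of the data, and find out where the data ends.

The body of the paper gives proof sketches, and the appendix gives complete proofs.

**Background work.** Siegelmann & Sontag (1995) proved that finite RNNs are Turing complete, and we use their theorem as a black box. Smaller universal RNNs are known (e.g., Chung & Siegelmann, 2021), but placing one in each cell still takes many channels. Bhattamishra et al. (2020) investigated which parts of the Transformer are needed for completeness. Variants of the Neural GPU have been studied experimentally (Price et al., 2016; Freivalds & Liepins, 2017), but we know of no improvement to the completeness theorem of Pérez et al.

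Convolutional networks can also imitate cellular automata (Gilpin, 2019). The closest result is that of Magnasco (2023), who realizes the universal Rule 110 (Cook, 2004) with one filter. There the rule is placed in a purpose-built, non-monotone activation, and universality needs an unbounded lattice and an encoded input. We use the standard monotone activation, on the $n$ input cells only.

We borrow two further ideas. We place neurons at positions with distinct differences, that is, on a Sidon set (Erdős & Turán, 1941). We also use the fact that zero padding reveals absolute position to a convolution (Islam et al., 2020; Kayhan & van Gemert, 2020).

## 2 Preliminaries

All numbers are rational and all strings are nonempty. We write $[x]_+=\max(x,0)$ and $\sigma(x)=\min([x]_+,1)$, so that $1-\sigma(x)=\sigma(1-x)$. A *kernel* is a finitely supported sequence $(k_j)_{j\in\mathbb Z}$. For $x\in\mathbb Q^n$ we put $(k*x)_i=\sum_jk_jx_{i+j}$, where $x_i=0$ outside $\{1,\dots,n\}$.

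A *scalar Neural GPU* iterates the map $x\mapsto x'$ given by
$$u=\sigma(k^U*x+b^U),\qquad r=\sigma(k^R*x+b^R),$$
$$x'=u\odot x+(1-u)\odot\sigma\big(k^F*(r\odot x)+b^F\big),$$
where the biases are scalars and $\odot$ is the entrywise product. This is the uniform Neural GPU of Pérez et al. with width one and one channel. Removing the gates means setting $u\equiv0$ and $r\equiv1$. We call the resulting map $x'=\sigma(k*x+b)$ a *single filter*.

**Definition 2.1.** A *recognizer* consists of such a network, an embedding $f:\Sigma\to\mathbb Q$, and a finite set $\mathbb F\subset\mathbb Q$. It *accepts* $w_1\cdots w_n$ if, starting from $x_i=f(w_i)$, the last cell $x_n$ lies in $\mathbb F$ after some positive number of steps.

Pérez et al. allow any set $\mathbb F$ that is decidable in linear time. We require $\mathbb F$ to be finite, so no unbounded computation can be delegated to the stopping test. Accepted languages are clearly recursively enumerable. A class of networks is *Turing complete* if it accepts all recursively enumerable languages.

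A *$\sigma$-network* with inputs $\xi(\tau)$ is a recurrence
$$y(\tau+1)=\sigma\big(Wy(\tau)+V\xi(\tau)+b\big),\qquad y(0)=0.$$

**Theorem 2.2 (Siegelmann & Sontag, 1995).** *For every multitape Turing machine $\mathcal M$ with binary input there is a $\sigma$-network with a neuron $\mathsf{out}$ that behaves as follows on the inputs $(v_1,1),\dots,(v_r,1),(0,0),(0,0),\dots$. The neuron takes only the values $0$ and $1$, and it takes the value $1$ at some step if and only if $\mathcal M$ accepts $v$. If $\mathcal M$ accepts in $T$ steps, this happens within $O(r+T)$ steps.*

We use the theorem through their stack encoding $\operatorname{enc}(v)=\sum_i(2v_i+1)4^{-i}$.

**Lemma 2.3.** *The same conclusion holds for a $\sigma$-network with one input, which equals $\operatorname{enc}(v)$ at one arbitrary step and $0$ at all other steps. The neuron $\mathsf{out}$ is $0$ until that step, and time is counted from it.*

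We sometimes replace every neuron by two *twins* that always hold the same value. Any part of a self-weight can then be moved to the connection from the twin. Thus the diagonal of $W$ can be prescribed freely.

## 3 Neural GPUs with one number per cell

**Theorem 3.1.** *The class of scalar Neural GPUs is Turing complete. If the simulated machine accepts a string of length $n$ in $T$ steps, then the network accepts it in $O(n+T)$ steps.*

*Proof sketch.* Letters are embedded as large numbers, so the gates can tell which cells are unread. A sweep from left to right pushes the letters on a stack, held in one cell, and stops just before the last letter. The gates now see an isolated large number, and they open on a Sidon set of positions relative to it. Every pair of open cells has its own kernel entry, so these cells can run an arbitrary $\sigma$-network. The last cell is overwritten with $1$ when that network accepts. If the input is too short to hold the network, the last cell receives the code of the whole input, and $\mathbb F$ lists the short strings of the language. ∎

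## 4 Neural GPUs without gates

With many channels the gates are easy to remove. One channel shifts the letters toward the last cell, while the others stack them and run the network of Lemma 2.3. With one channel, the shift and the computation must share their cells and their weights, and nothing can be frozen or masked.

### 4.1 The computational power of a single filter

**Theorem 4.1.** *For every Turing machine $\mathcal M$ with input alphabet $\{0,1\}$ there are a number $n_0$ and a single-filter recognizer with $|\mathbb F|=1$ that accepts a string of length $n\ge n_0$ if and only if $\mathcal M$ does. If $\mathcal M$ accepts in $T$ steps, then the filter accepts in $O(n+T)$ steps.*

*Proof sketch.* The construction has four parts.

*Moving the data.* One large negative weight shifts the input to the right, complementing it at every step. Both bit values are represented by numbers very close to $1$. The zero padding is therefore far from anything that the data can produce.

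*Building the computer.* Weights too small to disturb the data have a large effect where they meet the padding. They give prescribed biases to the last $K$ cells, for a constant $K$. Most of these cells are switched off, and the others form pairs. The first cell of a pair collects tiny weighted signals, and the second amplifies the sum through the large weight. Each pair acts as one neuron.

*Saving the overwritten symbols.* The computer erases the last $K$ symbols in the first step. During that step, six cells record linear combinations from which these symbols can be recovered.

*Finding the end.* The left boundary feeds an alternating pattern into the stream. An input can imitate any finite part of this pattern, so the bits alone never reveal that the input is over. We arrange that an alternating stretch acts as a noiseless analog wire. Along it, the left padding leaves an exponentially small *echo* at the computer. A stretch that is going to end may also produce a signal, but it ends before that signal can be amplified. The true echo survives, and its size gives $n$. ∎

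Applying the theorem to a universal machine gives the following.

**Corollary 4.2.** *There is a fixed single-filter recognizer whose language is complete for the recursively enumerable sets under many-one reductions.*

### 4.2 Differences with the framework of Pérez et al.

The width, the number of channels and the number of gates in Theorem 4.1 cannot be reduced further. A running time at least linear in $n$ is also unavoidable in general, since information moves a bounded distance in each step.

Theorem 4.1 falls short of Turing completeness in the literal sense in two ways: the alphabet is binary, and finitely many strings may be misclassified. Theorem 3.1 has neither restriction. In both theorems the kernels are two-sided and their size depends on the machine, whereas Pérez et al. use kernels of height two. Like theirs, our constructions rely on exact arithmetic.

## 5 Final Remarks and Future Work

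The power of the Neural GPU is already present in one filter, one bias and the zero padding. Two questions remain. Does Theorem 4.1 hold for larger alphabets, with one cell per letter? Our data stream carries one bit per cell, so a different mechanism would be needed. And how narrow can the filter of Corollary 4.2 be?

## A Proofs for Section 2

### A.1 Proof of Lemma 2.3

Take three neurons $y_1,y_2,y_3$, put $q=\xi+y_1-y_2+y_3$, and update $y_i$ to $\sigma(4q-i)$. If $q=\operatorname{enc}(v)$, then $4q$ lies in $[1,2)$ or in $[3,4)$, according to the first bit of $v$. In both cases the next value of $q$ encodes $v$ without its first bit, where the empty string is encoded by $0$.

Hence the neurons $\sigma(4q-2)$ and $\sigma(4q)$ produce the inputs required by Theorem 2.2. A neuron $s$, updated to $\sigma(s+4q)$, switches from $0$ to $1$ when these inputs begin. Subtracting a large multiple of $1-s$ from every preactivation keeps the network of Theorem 2.2 at zero until then. ∎

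## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Let $L\subseteq\Sigma^+$ be recursively enumerable. Fix an injection $c:\Sigma\to\{0,1\}^\lambda$, and put $B=4^\lambda$ and $e(a)=\operatorname{enc}(c(a))$. For an input $w$, let
$$h_0=0,\qquad h_i=e(w_i)+h_{i-1}/B=\operatorname{enc}\big(c(w_i)\cdots c(w_1)\big).$$
The number $h_n<1$ determines $w$. The embedding is $f(a)=U+e(a)$, with $U$ chosen below. A cell that still holds its initial value is *unread*.

**The simulated network.** Consider a $\sigma$-network with two inputs. The first is $\xi_1=U+e(w_n)$. The second, $\xi_2$, is $h_{n-1}$ at step $0$ and $1$ afterwards. The network has the following parts:

- a neuron $s$ with preactivation $1$;
- a neuron with preactivation $\xi_1-U+\xi_2/B-2s$, which equals $h_n$ at step $1$ and $0$ at all other steps;
- the network of Lemma 2.3, fed by that neuron, for a machine that decodes $w$ and accepts if $w\in L$;
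- a neuron $\mathsf{half}$ with preactivation $\mathsf{out}/2$, and a neuron that is constantly $0$.

Pass to twins, and then to the complementary values $1-y$. These obey a recurrence of the same form, started from the all-ones vector. Since one neuron is now constantly $1$, we may make every bias equal to $-U$. Using the twins, we then make every self-weight equal to $1$.

The number $N$ of neurons does not depend on $U$. Number them so that $\mathsf{half}$ is last, and put $p_\mu=10\cdot4^\mu$ and $m=p_N$. Neuron $\mu$ will occupy cell $n-p_\mu$.

**The candidate kernel.** Set $b^F=-U$ and
$$k^F_{-1}=1/B,\qquad k^F_0=1,\qquad k^F_1=2,\qquad k^F_{-m}=2.$$
For $\mu\ne\nu$, put the weight from neuron $\nu$ to neuron $\mu$ at offset $p_\mu-p_\nu$. Put the weights from $\xi_1$ and $\xi_2$ to neuron $\mu$ at offsets $p_\mu$ and $p_\mu-1$. All these offsets are distinct, because $\{0,4,4^2,\dots\}$ has distinct nonzero differences. All other entries are zero.

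**The gates.** Let $\alpha$ be the kernel whose nonzero entries are
$$\alpha_{-1}=-(2N+3),\quad\alpha_0=1,\quad\alpha_1=2N+2,\quad\alpha_{p_\mu}=2,\quad\alpha_{p_\mu\pm1}=-2.$$
Put $C=1+\sum_j|\alpha_j|$, $U=4C$ and $G=\alpha*x-U$. Define
$$r_i=\sigma(G_i+C),\qquad 1-u_i=\sigma\big(G_i+C(3-4x_{i-m})\big).$$
Call a cell *open* if $(u_i,r_i)=(0,1)$, and *closed* if $(u_i,r_i)=(1,0)$. A closed cell keeps its value and is invisible to $k^F$.

Suppose that the unread cells are $t+1,\dots,n$ and that all other cells lie in $[0,1]$. Then $G_i$ is within $C-1$ of $U(S_i-1)$, where $S_i=\sum_{j=t+1-i}^{n-i}\alpha_j$. From the definition of $\alpha$ we obtain three cases.

1. If $t\le n-2$, then $S_i\ge2$ for $i\in\{t,t+1\}$, and $S_i\le0$ otherwise. These two cells are open and all others are closed.
2. If $t=n-1$, then $S_i\ge2$ for $i=n-1$ and for $i=n-p_\mu$, and these cells are open. Moreover $S_n=1$, so $r_n=1$. We have $u_n=1$ if $x_{n-m}=1$, and $u_n=0$ if $x_{n-m}\le1/2$. All other cells have $S_i\le0$ and are closed.
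3. If $t=n$, all cells are closed.

**Correctness of the construction.** At each time $t\le n-1$, the cells before $t$ hold $1$, cell $t$ holds $h_t$, and the rest are unread. This follows by induction from case 1, in which cell $t+1$ receives $\sigma(e(w_{t+1})+h_t/B)=h_{t+1}$ and cell $t$ receives $1$.

If $n\le m$, then $x_{n-m}$ is padding. At time $n$ the last cell therefore receives $h_n$, and by case 3 it keeps this value.

If $n>m$, then from time $n-1$ the cells $n-p_\mu$ run the simulated network, with $\xi_1=x_n$ and $\xi_2=x_{n-1}$. Cell $n-1$ equals $1$ from time $n$ on, as required. Cell $n-m$ equals $1$ until the network accepts, and then it becomes $1/2$. At that point, and not before, the last cell is updated. It receives $\sigma(e(w_n)+1/B+1)=1$.

Hence $L$ is accepted with $\mathbb F=\{1\}\cup\{h_{|w|}:w\in L,\ |w|\le m\}$. The time bound follows from Lemma 2.3. ∎

## C Proofs for Section 4

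We prove Theorem 4.1. We first fix coordinates. We then define the filter, state its properties as lemmas and derive the theorem from them. The lemmas are proved last.

### C.1 Coordinates and high-level strategy

Number the cells from the right by $p=n-i$, and put $z_p=Z(1-x_{n-p})$ for a large constant $Z$. The output is now cell $0$, and the padding ($p<0$ or $p\ge n$) has value $Z$. Our rule is
$$z_p(t+1)=\Big[1-Az_{p+1}(t)+\rho z_{p+2}(t)+\sum_j\kappa_jz_{p+j}(t)\Big]_+,\tag{1}$$
capped at $Z$, where $\kappa$ is supported on the **odd** offsets $j$ with $3\le|j|\le K$. Because $1-\sigma(x)=\sigma(1-x)$, this rule is a single filter in the variables $x$. The cap is not reached before acceptance.

Let $s_p=w_{n-p}$ for $0\le p<n$. The embedding is $z_p(0)=f_p/A$, where $f_p=1/2$ if $s_p=0$ and $f_p=2$ if $s_p=1$. Extend the sequence by $s_{n-1+t}=t\bmod2$ for $t\ge1$.

Call $(p,t)$ *high* if $s_{p+t}+t$ is odd, and *low* otherwise. In particular, cell $n-1$ is low at all times $t\ge1$. An index $d$ is a *defect* if $s_d=s_{d+1}$. Every defect is smaller than $n$.

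The cells $K\le p<n$ form the *conveyor*, which carries the bits. The cells $0\le p<K$ host a $\sigma$-network. We absorb the right padding into the *effective bias*
$$\beta_p=1+Z\sum_{j<-p}\kappa_j.$$
We assume throughout that $n\ge n_0=4K$, so the cells below $K$ do not see the left padding.

### C.2 Details of the filter

The hosted network has $m$ neurons, ten inputs and parameters $W,V,b$, where $W$ has zero diagonal. Its first three neurons are:

- $\mathsf{out}$, which signals acceptance;
- $\mathsf{one}$, which has preactivation $1$;
- $\mathsf{dead}$, one of two twins, each of which has as preactivation twice the value of the other.

The parameters may depend on $A$, but they must be $O(\sqrt A)$. The number $A$ is a sufficiently large perfect square and is chosen last. In statements about $A$, the symbols $O$ and $o$ refer to $A\to\infty$ with all other choices fixed.

**Constants.** Put $P_i=100\cdot4^i$ and
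$$E=P_{m+8},\qquad K=100E+1,\qquad D=K+2-E/4,\qquad R=E+D,$$
$$\Lambda=10^4(m+12),\quad Z=\Lambda^5,\quad\rho=\frac1{8Z},\quad\eta=\rho^{K+2},\quad\bar z=\frac1{1-\rho}.$$

**Sites.** A *site* with base $P$ has an *upper* cell $P$ and a *lower* cell $P-1$. There are two exceptions: the output site consists of the cells $0,\dots,6$, and a bridge also contains $P-2$ and $P-3$. Each cell is assigned a target bias $\beta^*$.

| Site | Base | Target bias |
|---|---|---|
| output | $0$ | $-\eta$ |
| supply | $P_1$ | $\Lambda^2$ |
| neuron $\mu\le m$ | $P_{\mu+1}$ | $\theta_\mu=\Lambda(1-b_\mu)/A$ |
| five bridges | $P_{m+2},\dots,P_{m+6}$ | $0$ on $P,P-1$; $-1$ on $P-2,P-3$ |
| bit sensor | $P_{m+7}=E/4$ | $0$ |
| echo sensor | $E$ | $-\eta\bar z$ |
| three snapshot sensors | $10E,\ 20E,\ 40E$ | $3$ |

The remaining cells below $K$ are *idle* and have target $-\Lambda^2$. Conveyor cells have target $1$. Note that $\beta^*_{2i-1}=\beta^*_{2i}$ for every $i\ge1$.

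Each of the five sensors has its own bridge, which copies the upper cell of the sensor to an odd position. The ten *input cells* are the lower cells of the sensors and the cells $P-3$ of the bridges. Let $\xi(t)$ be the vector of their values.

**Weights.** The kernel $\kappa$ is the sum of four parts.

*(I) Links.* A link with reader $p$ and source $q$ is a weight at offset $q-p$. We use the following links, all of which have odd offsets.

| Reader | Source | Weight |
|---|---|---|
| upper cell of neuron $\mu$ | lower cell of neuron $\nu\ne\mu$ | $-W_{\mu\nu}/A$ |
| upper cell of neuron $\mu$ | input cell $i$ | $-\Lambda V_{\mu i}/A$ |
| lower cell of neuron $\mu$ | upper supply cell | $(\Lambda-\theta_\mu)/\Lambda^2$ |
| cell $P-1$ of a bridge | upper cell of its sensor | $\eta$ |
| cell $P-3$ of a bridge | upper supply cell | $1/\Lambda^2$ |
| lower snapshot cell | upper supply cell | $-10/\Lambda^2$ |
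| upper snapshot cell | lower cell of $\mathsf{one}$ | $-10/\Lambda$ |
| cell $0$ | lower cell of $\mathsf{out}$ | $2\eta/\Lambda$ |
| cell $0$ | lower cell of $\mathsf{dead}$ | $-2\eta/\Lambda$ |

A link of weight $c\ne0$ at a negative offset $j$ comes with a *partner* of weight $-c$. The partner is at offset $j-10$ if $c>0$, and at offset $j+10$ if $c<0$. It cancels what the link reads from the padding.

*(II) Bias weights.* For odd $p$ with $1\le p\le K$, place $(\beta^*_{p-1}-\beta^*_p)/Z$ at offset $-p$. This weight is nonzero only if $p=7$, or $p=K$, or $p$ is within $3$ of a nonzero base.

*(III) The reading weight.* Place $\eta$ at offset $D$.

*(IV) Snapshot weights.* Let $j_1,j_2,\dots$ list the odd integers in $(-41E,K-2E]$ that are more than $2E$ away from each of $0,10E,20E,40E$. Place $\gamma2^{-i}$ at offset $j_i$, where $0<\gamma\le\eta$ is fixed in Lemma C.3. At offset $-K$, subtract the sum of those snapshot weights that have negative offsets.

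Apart from the links of size $o(1)$, each of the $m+12$ sites is the reader of at most two links, each of size at most $10/\Lambda$. The weights in (II) have total size at most $6(m+12)/\Lambda^3$. Hence, for large $A$,
$$\rho+\sum_j|\kappa_j|\le\frac1{100},\qquad Z\sum_{j>0}|\kappa_j|\le10Z\eta\le\rho^K,\qquad-\frac2{\Lambda^3}\le\kappa_{-K}<0.\tag{2}$$
Moreover, $-K$ is the only offset below $-41E$ with a nonzero weight.

**Properties of the filter.** The first lemma says that the weights create no harmful connections.

**Lemma C.1.**

1. *Idle cells have $\beta_p\le-\Lambda^2$. Snapshot cells have $\beta_p\in[2.9,3]$, with a value independent of $A$. All other cells have $\beta_p=\beta_p^*$.*
2. *Through the offset of a link or partner, a site cell sees an idle cell or the right padding, with three exceptions. The reader of the link sees its source. Cell $P-2$ of a bridge sees the lower cell of its sensor. Cell $1$ sees the upper cells of $\mathsf{out}$ and $\mathsf{dead}$.*
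3. *Through (II)–(IV), a site cell other than a snapshot cell sees only idle cells, cells of the output site and the right padding, with two exceptions. Through $D$, the bit sensor sees the cells $K+1,K+2$, and the echo sensor sees the cells $R-1,R$.*

The remaining lemmas concern the run up to and including the first time $t\ge1$, if there is one, at which $z_0(t)\ne0$. Let $y(t)$ be the vector of the lower cells of the neurons, divided by $\Lambda$.

**Lemma C.2.** *For large $A$, the following hold for $t\ge1$.*

1. *A conveyor cell lies in $[0.3,1.2]$ when it is high, and equals $0$ when it is low. At time $1$ it is at most $0.7$.*
2. *Idle cells and the cells $1,\dots,6$ are $0$. No cell exceeds $\Lambda^2$. Snapshot cells are at most $4$, and they vanish for $t\ge3$.*
3. *At time $t+1$ the bit sensor holds $\eta z_{K+1}(t)$ and $\eta z_{K+2}(t)$, and the echo sensor holds $\eta[z_{R-1}(t)-\bar z]_+$ and $\eta[z_R(t)-\bar z]_+$. At time $t+2$, cell $P-3$ of a bridge holds $\rho\eta$ times the value at time $t$ of the upper cell of its sensor.*
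4. *We have $y(1)=0$ and $y(t+2)=\sigma(Wy(t)+V\xi(t)+b)$.*
5. *For odd $t$, we have $z_0(t)=0$ and $z_0(t+1)=\eta[2y_{\mathsf{out}}(t)-1]_+$.*

Thus the hosted network runs on the odd times, and it has access to all ten sensor cells at those times.

**Lemma C.3.** *From $m$ one can compute $\gamma$ and, for each snapshot cell $h$, a function $\varphi_h$ of $s_0,\dots,s_{2K}$ with values in $[-\frac1{25},\frac1{25}]$, such that*
$$z_h(1)=\beta_h-f_{h+1}+\frac{\varphi_h+o(1)}A.$$
*The six values $\varphi_h$ determine $s_0,\dots,s_{K+2}$.*

Define the *echo* by $\omega(t)=[z_{R-1}(t)-\bar z]_++[z_R(t)-\bar z]_+$. Let $p_0\in\{R-1,R\}$ have the parity of $n$, and put $\ell=(n-p_0)/2$.

**Lemma C.4.**

1. *If $d$ is the least defect with $d\ge t$, then $\omega(t)\le\rho^{\,d-t-3K}$.*
2. *Suppose that $t\ge3K$ and that there is no defect $\ge t-K$. If $t\le\ell$, then $\omega(t)=0$. If $t>\ell$, then $0.9\,Z\rho^\ell\le\omega(t)\le Z\rho^\ell$.*

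**Final step.** We now specify the hosted network. Its weights will depend on $m$, but its number of neurons must not. Boolean operations, delays, and piecewise linear functions with a fixed number of pieces each cost a fixed number of neurons. A fixed chain of neurons marks the first few steps, so that each part below can be held at zero until its first input arrives. We leave these constant delays out of the notation.

*Bits.* By Lemma C.2, the network obtains one *sample* $(z_{K+1}(t),z_{K+2}(t),\omega(t))$ per step, for $t=2,4,\dots$. Applying $z\mapsto\sigma(4z)$ to the first two entries gives the bits $s_{K+1+t}$ and $s_{K+2+t}$. The sample thus reveals whether $K+t$ or $K+1+t$ is a defect. We regard the first sample as revealing a defect.

Call $t$ *quiet* if at least $2K$ samples have arrived and none of the last $2K$ has revealed a defect. This bit is computed by a counter that increases by $1/(2K)$ and is reset by defects. If $t$ is quiet, then $t\ge3K$ and there is no defect in $[t-K,t+K+1]$.

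*Length.* Let one neuron compute
$$a(t)=\sigma\Big(\frac{a(t-2)}\rho+\frac{\rho^{3K}}Z\,\omega(t)-\frac2\rho\big(1-\operatorname{quiet}(t)\big)\Big).$$
It is $0$ at every time that is not quiet.

Consider a maximal run of quiet times that is ended by a defect $d$. Throughout the run, $d>t+1$ and $d$ is the least defect $\ge t$. By Lemma C.4(1),
$$a(t)\le\frac1Z\sum_{i\ge0}\rho^{-i}\rho^{\,d-t+2i}\le\rho.$$

There is also an infinite run, which begins by time $n+O(K)$, and Lemma C.4(2) applies to it. After $i+1$ samples of this run with $t>\ell$, we have $a\in[0.9,1.1]\cdot\rho^{\ell+3K-i}$, as long as $i\le\ell+3K$. From then on $a=1$.

It follows that the *alarm* $\sigma(4a-1)$ is always $0$ or $1$. It turns on during the infinite run, at a time $O(n)$, and stays on.

A second copy of $a$, enabled by the alarm in place of $\operatorname{quiet}$, raises a second alarm exactly $\ell+3K$ samples later. This gives $\ell$. During the infinite run, cell $K+1$ is high exactly when $n$ is even. So the samples also give $p_0$, and hence $n=p_0+2\ell$. The bits that have not yet been sampled alternate, so all $s_i$ with $i\ge K+3$ are determined.

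*Overwritten symbols.* From $z_h(1)$ the network finds $f_{h+1}$ by a threshold, and forms $\frac12+z_h(1)-\beta_h+f_{h+1}$. It then multiplies the deviation from $\frac12$ by $\sqrt A$, twice, and obtains $\frac12+\varphi_h+o(1)$. Only these two multiplications use parameters that depend on $A$.

Choose a rational convex combination $\psi$ of the six numbers $\frac12+\varphi_h$ that separates their finitely many possible tuples. Let $N$ be a common denominator of the possible values of $\psi$. Both choices are computable from $m$. For large $A$, the network knows $\psi$ to within $1/(8N)$. It loads this value into a neuron $c$, which it then decreases by $1/N$ at every step. The signal $\sigma(4Nc-2)$ is a Boolean pulse of exactly $N\psi$ steps. By Lemma C.3, the length of this pulse determines $s_0,\dots,s_{K+2}$.

*Running the machine.* One more counter, with decrement $1/m$, produces a pulse of exactly $m$ steps. There are now six Boolean signals: two data bits, two alarms and two pulses. At every step the network pushes them on a stack in the encoding $\operatorname{enc}$, which is an affine update. When both alarms are on and both pulses have ended, it passes the stack once to the network of Lemma 2.3 for the following machine $\mathcal M'$.

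The machine $\mathcal M'$ reads $m$ from its input and computes $K$, $R$, $N$ and the table of $\psi$. It then reconstructs $w$ as described above and runs $\mathcal M$ on $w$.

The machine $\mathcal M'$ depends only on $\mathcal M$. So the total number of neurons, after adding $\mathsf{one}$ and $\mathsf{dead}$ and passing to twins, depends only on $\mathcal M$. We define $m$ to be this number. This fixes all the other constants, and then we choose $A$.

By Lemmas 2.3 and C.2(5), cell $0$ stays at $0$ for all $t\ge1$ if $\mathcal M$ does not accept $w$, and it reaches $\eta$ otherwise. We therefore take $\mathbb F=\{1-\eta/Z\}$. The stack has $O(n)$ digits, and for our fixed $m$ the decoding takes linear time on a multitape machine. Acceptance thus takes $O(n+T)$ steps. ∎

### C.3 Detailed proofs of intermediate lemmas

**Proof of Lemma C.1.** All bases are multiples of $100$, and the set $S=\{0,P_1,\dots,P_{m+8}\}$ has distinct nonzero differences.

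(1) The weights in (II) telescope to $\beta^*$. Of a link and its partner, the one with negative weight is the farther. Together they therefore contribute either zero or a negative amount to $\beta_p$. The second case occurs only within $15$ of $P'-P''$, where $P'>P''>0$ are the bases of the reader and the source. Such a difference is not a base, so only idle cells are affected. Part (IV) contributes $0$ for $p\le E$ and for $p\ge K$. Elsewhere it contributes an amount in $[-Z\eta,0]$ that does not depend on $A$.

(2) Consider a link whose reader and source have bases $P'$ and $P''$. Through this link or its partner, a cell of the site with base $P$ sees a position within $20$ of $P+P''-P'$. That position is below $K$. It can belong to a site only if $P+P''-P'$ is a base $\tilde P$.

Reduce the equation $\tilde P-P=P''-P'$ modulo $10E$. All residues lie in $S\subseteq[0,E]$, so they satisfy the same equation over the integers. The residues of $P'$ and $P''$ differ, and hence $P\equiv P'$ and $\tilde P\equiv P''$. At least one of these two residues is nonzero, and a nonzero residue belongs to only one base. It follows that $P=P'$.

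Only the cells of the reader's own site remain to be checked. Through a partner, they see positions at distance between $7$ and $13$ from the source, and these are idle. Through the link itself, inspection of the table gives the three exceptions.

(3) Let the site have base $P\le E$.

- The offset $-7$ leads to an idle cell or the padding, and the offset $-K$ leads to the padding.
- An offset within $3$ of $-P'$, for a nonzero base $P'$, leads close to $P-P'$. This number is a base only if it is $0$.
- Negative snapshot offsets lead to the padding. Positive ones lead into $(2E,K)$ and avoid the snapshot cells by definition.
- The offset $D$ leads into $(41E,K)$ if $P\le E/16$. It leads to the stated cells if $P=E/4$ or $P=E$. ∎

**Proof of Lemma C.2.** We use induction on time.

*The conveyor.* For $p\ge K$, write the preactivation in (1) as $1-Az_{p+1}+\varepsilon$. Site cells are seen only through the offset $-K$. By (2) and $\rho Z=1/8$,
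$$|\varepsilon|\le\frac{1.2}{100}+\frac2\Lambda+\frac18+\rho^K\le0.2.$$
Let $p\le n-2$. At time $0$, the term $Az_{p+1}$ is $1/2$ or $2$. At later times it is $0$ or at least $0.3A$. In both cases the first alternative holds exactly when cell $p+1$ is low, that is, when cell $p$ is high at the next time. Cell $n-1$ receives $-AZ$ from the padding and becomes $0$. This proves item 1.

*Idle cells.* Their preactivation is at most $-\Lambda^2+\Lambda^2/100<0$.

*Sites at time $1$.* The preactivation of a site cell $p$ is within $1/(50A)$ of $\beta_p-f_{p+1}$, and $f_{p+1}\in\{1/2,2\}$. So the supply cells lie in $[\Lambda^2-3,\Lambda^2]$, the snapshot cells lie in $(0,3)$, and all other site cells are $0$.

At later times, Lemma C.1 lists every nonzero term in the preactivation of a site cell that is not a snapshot cell. We treat the sites in turn.

*Supply.* From time $2$ on, the upper cell equals $\Lambda^2$ and the lower cell equals $0$.

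*Neurons.* Let $g_\mu(t)=(Wy(t)+V\xi(t)+b)_\mu$. For $t\ge1$, the upper cell at time $t+1$ is $\frac\Lambda A[1-g_\mu(t)]_+$, which is $o(1)$. The lower cell at time $t+2$ is then
$$\big[\Lambda-\Lambda[1-g_\mu(t)]_+\big]_+=\Lambda\,\sigma(g_\mu(t)).$$
This proves item 4. At time $2$, every entry of $y$ lies in $[0.9,1]$. Hence $y_{\mathsf{one}}(t)\ge0.9$ for all $t\ge2$. Also, $y_{\mathsf{dead}}(t)$ is $0$ at odd times and at least $0.9$ at even times.

*Snapshot cells.* Parts (II)–(IV) and the weight $\rho$ together read less than $1/2$ from the cells, so a snapshot cell never exceeds $4$. Its link contributes at most $-9$ to the preactivation from time $3$ on, so it vanishes from then on.

*Bit and echo sensors.* The formulas for the upper cells are immediate. A lower cell also receives $-A$ times the upper cell. If the upper cell is nonzero at time $t$, then the conveyor cell that it watches was high at time $t-1$. The conveyor cell watched by the lower cell is then $0$ at time $t$. In that case both the stated formula and the true value are $0$.

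*Bridges.* Cell $P$ has preactivation $0$, and cell $P-2$ has preactivation at most $-1+4\eta$. Cell $P-1$ receives $\eta$ times the upper cell of the sensor. In cell $P-3$, from time $3$ on, the supply cancels the bias $-1$ and leaves $\rho z_{P-1}$. This completes item 3.

*Output.* Cell $1$ has preactivation $-\eta+o(1)$, and the cells $2,\dots,6$ have preactivation $-\eta$. This completes item 2. Finally,
$$z_0(t+1)=\eta\,[-1+2y_{\mathsf{out}}(t)-2y_{\mathsf{dead}}(t)]_+,$$
and item 5 follows from the values of $\mathsf{dead}$. ∎

**Proof of Lemma C.3.** As $A\to\infty$, the kernel $\kappa$ tends to a kernel $\kappa^\infty$ that depends only on $m$ and $\gamma$. The formula for $z_h(1)$ follows from (1), with
$$\varphi_h=\rho f_{h+2}+\sum_{j\ge-h}\kappa^\infty_jf_{h+j}.$$
The bound on $\varphi_h$ follows from (2).

Write $\varphi_h=\varphi_h'+\varphi_h''$, where $\varphi_h''\in[0,2\gamma)$ is the contribution of (IV). The function $\varphi_h'$ takes finitely many values, which are computable from $m$. Choose $\gamma\le\eta$ so that $2\gamma$ is smaller than every gap between these values, for every $h$. Then $\varphi_h$ determines $\varphi_h''$. By uniqueness of finite binary expansions, it therefore determines every $s_{h+j_i}$ with $h+j_i\ge0$.

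It remains to show that every $q\in[0,K+2]$ has the form $h+j_i$. Take the snapshot site with base $H$, and let $h$ be its cell for which $q-h$ is odd. We have $q-h\in(-41E,K-2E]$. So $q-h$ is one of the $j_i$ unless $q$ is within $2E+1$ of $H+\{0,10E,20E,40E\}$. In units of $10E$, these three exceptional sets are
$$\{1,2,3,5\},\qquad\{2,3,4,6\},\qquad\{4,5,6,8\}.$$
They have no common element, so at least one of the three sites covers $q$. ∎

**Proof of Lemma C.4.** Put $e_p(t)=z_p(t)-\bar z$, and let $\pi_p=Z\sum_{j\ge n-p}\kappa_j$. By (2), we have $|\pi_p|\le\rho^K$. Also, $\pi_p=0$ for $p<n-K$.

Suppose that $(p,t)$ is high, with $R-1\le p<n$ and $t\ge2$, and that there is no defect in $[p+t-K-1,\,p+t+K]$. At time $t-1$, the conveyor cells that $p$ sees through odd offsets are then low. Cell $p+2$ is high, unless $p+2=n$. Since $1+\rho\bar z=\bar z$, equation (1) becomes
$$e_p(t)=\rho\,e_{p+2}(t-1)+\pi_p-\delta_p(t).\tag{3}$$
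Here $\delta_p(t)=|\kappa_{-K}|\,z_{p-K}(t-1)$ if $p-K$ is a site cell, and $\delta_p(t)=0$ otherwise. In particular, $\delta_p(t)\ge0$. Since $p-K>3E/4$, only the echo sensor and the snapshot sensors can contribute to it.

We iterate (3) along the chain $(p+2i,t-i)$, for $i=0,1,\dots$, starting from a high cell $p\in\{R-1,R\}$. Note that $K<p\le2K$. A low cell contributes nothing to $\omega$.

(1) We always have $\omega\le0.4$, so we may assume that $d-t-3K>0$. Let $I=\min(d-t-3K,\,t-1)$. For $i<I$, the window required by (3) lies in $[t,d)$. Moreover, $p+2i<d-K<n-K$, so the terms $\pi$ vanish. Therefore
$$e_p(t)\le\rho^I\,e_{p+2I}(t-I).$$
If $I=t-1$, the right side is negative by Lemma C.2(1). Otherwise it is at most $0.2\,\rho^{\,d-t-3K}$. Adding the contributions of the two cells proves the claim.

(2) First assume only that $t\ge1$ and that there is no defect $\ge t$. At time $t$ the conveyor then alternates, and cell $n-1$ is low. So the high cell among $R-1,R$ is $p_0$. Equation (3) applies along its chain until the chain reaches time $1$ or the padding. The terms $\pi$ contribute, in absolute value, at most
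$$\rho^K\sum_{i\ge\ell-K/2}\rho^i\le\rho^\ell.$$

If $t\le\ell$, the chain reaches time $1$ first. Then $e_{p_0}(t)\le-0.3\,\rho^{t-1}+\rho^\ell<0$, and $\omega(t)=0$.

If $t>\ell$, the chain reaches the padding, and
$$e_{p_0}(t)=e^*-\sum_{i<\ell}\rho^i\delta_{p_0+2i}(t-i),\qquad\text{where }(Z-3)\rho^\ell\le e^*\le Z\rho^\ell.$$
In both cases, $\omega(t)\le Z\rho^\ell$.

Now assume in addition that $t\ge3K$ and that there is no defect $\ge t-K$. A snapshot cell can enter the last sum only for $i\le20E$. It is then read at a time $t-i-1\ge3$, when it is zero. The echo sensor enters for a single index $i\le E$, with a value of at most $\eta\,\omega(t-i-2)$. Since $t-i-2\ge t-K$, the upper bound just proved applies at that earlier time. Hence, for $t>\ell$,
$$\omega(t)\ge(Z-3)\rho^\ell-\eta Z\rho^\ell\ge0.9\,Z\rho^\ell.\qquad∎$$
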